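# Robust Mixture Learning when Small Groups Are Buried in Large Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the means of $k$ identity-covariance Gaussians when an $\varepsilon$ fraction of added outliers may outnumber a group of weight $w$. Existing list-decoding algorithms treat all nearby groups as further outliers. They therefore either assume separation of order $\sqrt{\log(1/w)}$ or incur an error of that order, even when $k=2$ and $\varepsilon=w$. We show that the mass of the larger groups is irrelevant. With no separation assumption, our algorithm estimates every mean to error $O(\sqrt{\log(k+\varepsilon/w)})$, outputs at most $k+\lceil\varepsilon/w\rceil$ candidates, and runs in time $d^{O(\log(k+\varepsilon/w))}\mathrm{poly}(1/w)$. For bounded $k$ and $\varepsilon/w$, this locates an arbitrarily rare group to constant error in polynomial time, even inside a dominant group. For $\varepsilon\ge w$ we prove that the error is optimal among all lists of size $\mathrm{poly}(k+\varepsilon/w)$. The algorithm splits each sample into several views, so that a Gaussian group of any mass contributes only rank one to a cross-moment matrix.

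## 1 Introduction

A rare subpopulation can be hidden by outliers, which may imitate it. It can also be hidden by a large subpopulation nearby, whose tail may contain far more samples than the entire rare group.

Dmitriev, Buhai, Tiegel, Wolters, Novikov, Sanyal, Steurer and Yang [1] introduced *list-decodable mixture learning* (LD-ML) to address the first obstacle. The data come from $k$ groups with weights $w_i\ge w_{\rm low}$ and from an $\varepsilon$ fraction of outliers, possibly with $\varepsilon\gg w_{\rm low}$. The goal is a short list that contains an estimate of every mean.

Their main result excludes the second obstacle by assuming that the means are $\Omega(\sqrt{\log(1/w_{\rm low})})$ apart. Without this assumption, their error is $O(\sqrt{\log(1/w_i)})$ and their list has size $O(1/w_{\rm low})$. The lower bound that they quote for this error [6] concerns uniform mixtures, where $1/w_i=k$. It leaves open the case in which a group is small compared with the other groups:

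*Is a small group harder to recover because the groups around it are large?*

**Contributions.** For Gaussian groups the answer is no. The quantity $1/w_i=\varepsilon/w_i+\sum_jw_j/w_i$ in the previous bounds can be replaced by

$$m_i:=\frac{\varepsilon}{w_i}+\sum_{j=1}^k\min\Big\{1,\frac{w_j}{w_i}\Big\}\ \le\ \min\Big\{k+\frac{\varepsilon}{w_i},\ \frac1{w_i}\Big\}.\tag{1.1}$$

Every other group counts at most once, however heavy and however close it is. The exponent of the running time improves in the same way, and the list size is optimal including its leading constant. We also prove a matching lower bound on the error, and show that the improvement is impossible if the large groups are only sub-Gaussian.

| Method | Separation | Error for group $i$ | List size | Time |
|---|---|---|---|---|
| [3] | none | $\sqrt{\log(1/w)}$ | $O(1/w)$ | $(d/w)^{O(\log(1/w))}$ |
| [1] | none | $\sqrt{\log(2/w_i)}$ | $O(1/w)$ | $(d/w)^{O(\log(1/w))}$ |
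| [1] | $\sqrt{\log(1/w)}$ | $\sqrt{\log(2+\varepsilon/w_i)}$ | $k+O(\varepsilon/w)$ | $(d/w)^{O(\log(1/w))}$ |
| **This paper** | **none** | $\sqrt{\log(k+\varepsilon/w_i)}$ | $k+(1+\gamma)\varepsilon/w$ | $d^{O(\log(k+\varepsilon/w))}\mathrm{poly}(1/w)$ |

*Table 1. Guarantees for identity-covariance Gaussians, with $w=w_{\rm low}$, $k,d\ge2$ and any constant $\gamma>0$. Separation and error are given up to constant factors.*

## 2 Settings

### 2.1 List-decodable mixture learning

We receive i.i.d. samples from

$$\mathcal X=\sum_{i=1}^kw_i\,\mathcal N(\mu_i,I_d)+\varepsilon Q,\qquad w_i\ge w_{\rm low},\quad\sum_iw_i+\varepsilon=1.\tag{2.1}$$

The distribution $Q$ is arbitrary, and so are the means, which may even coincide. The algorithm is given $w_{\rm low}$, but not $k$, $\varepsilon$ or the weights. A distribution can have many representations of the form (2.1), and the analysis is free to use any of them.

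Running time counts arithmetic operations on real numbers. The operator norm of a matrix is written $\|\cdot\|$, and logarithms are natural unless marked otherwise.

### 2.2 Splitting a sample into views

**Fact 2.1.** *Suppose $\sum_{l=1}^n\sigma_l^{-2}\le1$. From a point $x$ one can generate views $y_1,\dots,y_n$ such that:*

1. *if $x\sim\mathcal N(\mu,I)$, then the views are independent and $y_l\sim\mathcal N(\mu,\sigma_l^2I)$;*
2. *for every fixed $x$ and $l\ne l'$, we have $y_l-y_{l'}\sim\mathcal N(0,(\sigma_l^2+\sigma_{l'}^2)I)$.*

*Proof.* The matrix $\Sigma=\mathrm{diag}(\sigma_l^2)-\mathbf 1\mathbf 1^\top$ is positive semidefinite (PSD) by Cauchy–Schwarz. Draw $(\xi_1,\dots,\xi_n)\sim\mathcal N(0,\Sigma\otimes I_d)$ and put $y_l=x+\xi_l$. Both claims follow by computing covariances. ∎

For example, two views of variance $2$ are $y_\pm=x\pm g$ with $g\sim\mathcal N(0,I)$.

## 3 Main results

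### 3.1 Upper bounds

**Theorem 3.1.** *There is an algorithm that, given $w_{\rm low}$, an integer $t\ge1$, a number $\gamma\in(0,1]$ and sample access to (2.1), uses $(2d)^{O(t)}\mathrm{poly}(1/w_{\rm low},1/\gamma)$ samples and time. With probability at least $1-w_{\rm low}/100$ it outputs a list $L$ with*

$$|L|\le k+(1+\gamma)\frac{\varepsilon}{w_{\rm low}}$$

*such that, for every $i\in[k]$,*

$$\min_{\hat\mu\in L}\|\hat\mu-\mu_i\|=O\Big(\min_{s\in[t]}\sqrt s\,(m_i+1/\gamma)^{2/s}\Big).$$

The proof is in Appendix C. For constant $t$ and $\gamma$, the theorem gives error $O(m_i^{2/t})$ in time polynomial in all parameters. Logarithmic $t$ gives the optimal error.

**Corollary 3.2.** *Suppose a number $\bar m\ge\max\{2,\,k+\varepsilon/w_{\rm low}\}$ is given. In time $(2d)^{O(\log\bar m)}\mathrm{poly}(1/w_{\rm low})$ one can obtain either of the following:*

1. *for any constant $\gamma\in(0,1]$, list size at most $k+(1+\gamma)\varepsilon/w_{\rm low}$ and error $O(\sqrt{\log(2m_i)})$ for each $i$;*
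2. *list size at most $k+\lceil\varepsilon/w_{\rm low}\rceil$ and error $O(\sqrt{\log\bar m})$ for all $i$.*

*Proof.* Take $t=\lceil\log(\bar m+1/\gamma)\rceil$ and $s=\lceil\log(m_i+1/\gamma)\rceil$. For the second item use $\gamma=1/\bar m$, so that $\gamma\varepsilon/w_{\rm low}<1$. ∎

**Comparison with prior work.** Since $m_i\le1/w_i$, the first item is never worse than the separation-free bounds in Table 1. The gain is unbounded as $w_i\to0$ with $k$ and $\varepsilon/w_i$ fixed.

Theorem 3.1 also covers the classical regime $\varepsilon\le w_{\rm low}/2$. There it returns at most $k$ points with error $O(\sqrt{\log k})$, whatever the weights. At separation $C\sqrt{\log k}$ this is exactly one point per group.

The result of [1] remains sharper when its separation assumption holds and $\varepsilon/w_i$ is much smaller than $k$. The next proposition shows that no separation-free result can match it there.

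### 3.2 Information-theoretic lower bounds and optimality

As observed in [1], the outliers can form $\lfloor\varepsilon/w_{\rm low}\rfloor$ distant copies of a smallest group. The list size in Corollary 3.2(2) is therefore within one of the best possible. The error is optimal as well.

**Proposition 3.3.** *For every $A\ge1$ there are $c_A,M_A>0$ such that the following hold, even for algorithms that know $\mathcal X$ exactly.*

**(a)** *Let $k\ge2$, $0<w\le\varepsilon$, $kw+\varepsilon\le1/2$, $m:=k+\varepsilon/w\ge M_A$ and $d\ge\log_2m$. For every algorithm that outputs at most $m^A$ points, there is an instance of (2.1) with $w_{\rm low}=w$ on which, with probability at least $1/2$, the error for some group of weight $w$ is at least $c_A\sqrt{\log m}$.*

**(b)** *Let $1/w\ge M_A$ and $d\ge\log_2(1/w)$. Suppose $\mathcal X=w\mathcal N(\mu,I)+(1-w)D$, where $D$ is only known to be $O(1)$-sub-Gaussian. Then every algorithm that outputs at most $w^{-A}$ points has error at least $c_A\sqrt{\log(1/w)}$ for $\mu$ on some instance, with probability at least $1/2$.*

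The proof is in Appendix F. Part (a) and Corollary 3.2 determine the optimal error to be $\Theta(\sqrt{\log(k+\varepsilon/w)})$. Part (b) shows that this rate cannot come from a method that uses only moment bounds on the other groups.

For $k=1$ the problem is list-decodable mean estimation. The statistical query lower bound of [3] is thus evidence that error $(\varepsilon/w)^{O(1/t)}$ requires time $d^{\Omega(t)}$.

## 4 Algorithm sketch

Let $\phi$ be any feature map, and let $y,y'$ be two views of equal variance of the same sample. By Fact 2.1(1),

$$\mathbb E_{\mathcal X}\big[\phi(y)\phi(y')^\top\big]=\underbrace{\sum_jw_j\,(\mathbb E_j\phi)(\mathbb E_j\phi)^\top}_{B}+\underbrace{\varepsilon\,\mathbb E_Q\big[\phi(y)\phi(y')^\top\big]}_{F},\tag{4.1}$$

where $\mathbb E_j$ denotes expectation under group $j$. The matrix $B$ is PSD and has rank at most $k$. This remains true if $\phi$ is truncated or reweighted in a way that badly distorts the large groups. Our bounds use this structure of $B$ and never its magnitude, so the large groups need not be estimated or removed.

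### 4.1 Denoising stage

The first stage takes a single sample $x^*$ from group $i$, at distance about $\sqrt d$ from $\mu_i$, and moves it close to $\mu_i$.

Given a current estimate $c$, it runs a filter on degree-$t$ Hermite features centered at $c$. Each step downweights points that have a large projection on the top eigenspace of (4.1). If this eigenspace has dimension at least $2k$, half of it is due to outliers. If it is smaller and misses group $i$, then outliers must be cancelling that group's contribution. In both cases the step removes outlier mass. Since only $\varepsilon$ of that mass exists, the eigenspaces must on average correlate with group $i$.

Contracting their average projector with views of $x^*$ gives a direction correlated with $\mu_i-c$. One more view tells us how far to move in that direction. When $c$ is far from $\mu_i$, very noisy views suffice, so a single sample supplies the views for all steps.

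### 4.2 Pruning stage

Denoising many samples gives a long list that contains a good estimate of each mean. The usual way to shorten such a list is to keep candidates with enough data nearby. Here that test is too weak, because the tail of a large group supports many spurious candidates.

We instead ask whether the mass near a candidate survives every small perturbation of the test function. A real group survives. For all but $k$ candidates, some small perturbation annihilates $B$, so the surviving mass must consist of outliers. This gives the list size $k+(1+\gamma)\varepsilon/w_{\rm low}$.

## 5 Related work

**List-decodable mean estimation.** Charikar, Steinhardt and Valiant [2] gave the first efficient algorithms, and introduced the use of a few trusted samples. For a Gaussian of weight $\alpha$, error $O(\sqrt{\log(1/\alpha)})$ is optimal for lists of size $\mathrm{poly}(1/\alpha)$ and is attainable in quasi-polynomial time [3]; see also [4]. Chen, Compton, Kane and Li [7] obtain smaller error with longer lists, also by filtering with Hermite tensors. In all of these works, other groups count as outliers.

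**Mixture learning.** The closest work is [1], whose model we use. Separated spherical mixtures are learned in [3, 4, 5, 6, 8, 9, 10]; for general weights, the guarantees there require a separation that grows as the smallest weight decreases. The works [8, 9, 10] exploit the low rank of the span of the tensors $\mu_i^{\otimes t}$, without outliers. Robust algorithms for general Gaussian mixtures [11, 12] recover a component only when $\varepsilon$ is far below its weight. Diakonikolas et al. [13] handle unrestricted weights in a testing problem by using nonnegative polynomials that vanish on the corresponding atoms. Our pruning test has a similar aim.

**Borrowed techniques.** Filtering is due to [14]. Fact 2.1 is known as Gaussian cloning [15], and low-rank cross moments are standard for multi-view models [16]. Our update of the estimate is a randomized Kaczmarz step [17]. Extracting a direction by successive conditioning is in the spirit of sum-of-squares rounding [18]. Pruning by projections on pairwise directions, with restarts, appears in [1] and builds on [3].

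## 6 Discussion and future work

For Gaussian groups, the difficulty of LD-ML is governed by $k+\varepsilon/w$. The rarity of a group costs only a polynomial factor in samples and time.

The proofs use a known common covariance and purely additive contamination. It would be interesting to know whether weight-independent error is possible with unknown covariances. We also leave open whether separation $C\sqrt{\log k}$ suffices for the finer error bounds of [1], and whether $k$ can be removed from the exponent of the running time.

## A Example

Consider $\mathcal X=(1-2w)\mathcal N(\mu_1,I)+w\mathcal N(\mu_2,I)+wQ$, where $\|\mu_1-\mu_2\|$ is a large constant and $w\to0$. Almost every sample from the second group is more likely, given its position, to have come from the first. The separation assumption of [1] fails, and its remaining guarantee is a list of size $O(1/w)$ with diverging error.

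Here $m_2=3$. Theorem 3.1 with $t=1$ and $\gamma=1/2$ returns at most three points in time $\mathrm{poly}(d,1/w)$, and each mean is within $O(1)$ of one of them.

## B Guarantees of the two stages

Fix a representation (2.1). A pair $(u,m)$ is *valid for group $i$* if

$$0<u\le w_i\qquad\text{and}\qquad k+\varepsilon/u\le m.$$

In particular, $k\le m$ and $\varepsilon\le um$.

**Theorem B.1 (Denoising).** *There are an absolute constant $C_*\ge1$ and an algorithm* Denoise *that takes $u,m,t$, a point $x^*$ and sample access to $\mathcal X$, and runs in time $(2d)^{O(t)}\mathrm{poly}(m/u)$. If $(u,m)$ is valid for $i$ and $x^*\sim\mathcal N(\mu_i,I)$, then with probability at least $1/2$ its output $c$ satisfies*

$$\|c-\mu_i\|\le C_*\sqrt t\,m^{2/t}.$$

Define $r(m)=C_*\min_{s\in[t]}\sqrt s\,m^{2/s}$. This function is nondecreasing, and $r(m)^2\ge\log m$ because $e^x\ge x$. A *candidate* is a triple $(c,u,m)$ with center $c$, weight $u$ and level $m$. It is *good for $i$* if $(u,m)$ is valid for $i$ and $\|c-\mu_i\|\le r(m)$.

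**Theorem B.2 (Pruning).** *Let $\mathcal C$ be a set of candidates with weights at least $w_{\rm low}$, whose levels are powers of two in $[16/\gamma,m_{\max}]$. There is an algorithm* Prune *that runs in time $\mathrm{poly}(d,|\mathcal C|,m_{\max},1/w_{\rm low})$ and outputs a list $L$. With probability at least $1-w_{\rm low}/200$, the following hold simultaneously for every representation (2.1) of $\mathcal X$:*

1. *$|L|\le k+(1+\gamma)\varepsilon/w_{\rm low}$;*
2. *if $\mathcal C$ contains a candidate of level $m$ that is good for $i$, then $L$ contains a point within $101\,r(m)$ of $\mu_i$.*

## C Proof of Theorem 3.1

**Algorithm 1 (full algorithm).**

1. Let $m_0$ be the least power of two that is at least $16/\gamma$. Consider all pairs $(u,m)$ in which $u=2^jw_{\rm low}\le1$ for an integer $j\ge0$, and $m$ is a power of two in $[m_0,\,m_0+4/w_{\rm low}]$.
2. For each pair, draw $\lceil(2/w_{\rm low})\log(200/w_{\rm low}^2)\rceil$ samples. Run Denoise independently on each, using the degree $s$ that attains the minimum in $r(m)$. For each output $c$, add $(c,u,m)$ to $\mathcal C$.
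3. Return Prune$(\mathcal C)$.

The running time and the list size follow from Theorems B.1 and B.2.

For the error, fix $i$ and move all groups lighter than group $i$ into the outlier distribution. The new representation has parameters $k_i,\varepsilon_i$ with $k_i+\varepsilon_i/w_i=m_i$. Take $u\in(w_i/2,w_i]$ from the grid, and let $m$ be the least power of two that is at least $\max\{2m_i,m_0\}$. This pair is valid for $i$ in the new representation. It is considered by the algorithm, since $m_i\le1/w_{\rm low}$.

Each run for this pair produces a good candidate with probability at least $w_{\rm low}/2$. All runs fail with probability at most $w_{\rm low}^2/200$. There are at most $1/w_{\rm low}$ groups, so every group has a good candidate except with probability $w_{\rm low}/200$. Theorem B.2(2) then gives error at most $101\,r(m)$, and $m=O(m_i+1/\gamma)$. ∎

## D Proof of Theorem B.1

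### D.1 Hermite features

Let $\mathrm{He}_t$ be the monic probabilists' Hermite polynomial. Its roots are real and lie in $[-2\sqrt t,2\sqrt t]$. Let $H_t(x)$ be the symmetric tensor with $\langle H_t(x),v^{\otimes t}\rangle=\mathrm{He}_t(\langle x,v\rangle)$ for all unit vectors $v$. We use the standard identities

$$H_t(\nu+g)=\sum_{j=0}^t\binom tj\mathrm{Sym}\big(\nu^{\otimes(t-j)}\otimes H_j(g)\big),\qquad\mathbb E\,\langle A,H_j(g)\rangle\langle A',H_l(g)\rangle=\mathbf 1_{j=l}\,j!\,\langle A,A'\rangle,$$

for $g\sim\mathcal N(0,I)$ and symmetric tensors $A,A'$. They give $\mathbb EH_t(\nu+g)=\nu^{\otimes t}$. Since $\binom tj j!\le t^j$, they also give, for symmetric $A$,

$$\mathbb E\langle A,H_t(\nu+g)\rangle^2=\sum_j\binom tj^2j!\,\big\|A(\nu^{\otimes(t-j)},\cdot)\big\|^2\le\big\langle A,(\nu\nu^\top+tI)^{\otimes t}A\big\rangle.\tag{D.1}$$

The next lemma limits how much an outlier can subtract from a cross moment.

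**Lemma D.1.** *For all real $y,\xi,b,b'$,*

$$\big(\mathrm{He}_t(y+\xi)-b\big)\big(\mathrm{He}_t(y-\xi)-b'\big)\ge-2\cdot80^t(t+\xi^2)^t-2^t(b^2+b'^2).$$

*Proof.* Put $a_\pm=\mathrm{He}_t(y\pm\xi)$ and $s=|\xi|+2\sqrt t$, so that $s^2\le5(t+\xi^2)$.

If $|y|\le3s$, then $|a_\pm|\le(4s)^t$. The product is at least $-(a_+^2+a_-^2+b^2+b'^2)$, which suffices.

If $|y|>3s$, each linear factor of $a_\pm$ has the sign of $y$ and modulus between $2|y|/3$ and $4|y|/3$. Hence $a_+a_-=p^2$ for some $p>0$, and $|a_\pm|\le2^{t/2}p$. The product is at least

$$p^2-2^{t/2}p(|b|+|b'|)-|bb'|\ \ge\ -2^{t-2}(|b|+|b'|)^2-|bb'|\ \ge\ -2^t(b^2+b'^2).\qquad∎$$

### D.2 A matrix that correlates with the small group

**Lemma D.2.** *Given $u,m,t$, a center $c$ and a radius $R$ with $R^2\ge2^{17}t\,m^{1/t}$, one can compute in time $(2d)^{O(t)}\mathrm{poly}(m/u)$ a PSD matrix $P$ of trace one on $(\mathbb R^d)^{\otimes t}$ with the following property. If $(u,m)$ is valid for $i$ and $\nu=\mu_i-c$ satisfies $R^2/8\le\|\nu\|^2\le R^2$, then with probability at least $1/2$,*

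$$\operatorname{tr}\big(P(\nu\nu^\top+2tI)^{\otimes t}\big)\ge(2^{-23}R^2)^t/m^2.$$

*Proof.* We work in the space of symmetric tensors. Set

$$\phi(y)=\Big(\frac{\sqrt2}{R}\Big)^tH_t\Big(\frac{y-c}{\sqrt2}\Big),$$

$$\beta=8^{-t},\quad\theta=\frac{u\beta}{32},\quad\zeta=\frac{16^{-t}}{64},\quad\Lambda=400\cdot16^tm^2,\quad\Gamma=\frac{(1+d)^t}{\zeta}.$$

A subscript $\pm$ means evaluation at the view $y_\pm=x\pm g$.

**Algorithm 2 (filter).** Start with $h_0=\mathbf 1\{\|\phi\|^2\le\Gamma\}$. For $s=0,\dots,\Lambda\Gamma-1$:

1. From fresh samples, compute a symmetric estimate $\hat Z_s$ of $Z_s=\mathbb E_{\mathcal X}[h_{s,+}h_{s,-}\,\phi_+\phi_-^\top]$.
2. Let $\Pi_s$ project onto the eigenvectors of $\hat Z_s$ with eigenvalue above $\theta$, and let $K_s$ be its rank. Put $P_s=\Pi_s/K_s$, or $P_s=0$ if $K_s=0$.
3. Set $h_{s+1}=h_s\cdot(1-\langle\phi,P_s\phi\rangle/\Gamma)$.

Let $\bar P$ be the average of the $P_s$. Output $\bar P/\operatorname{tr}\bar P$, or any PSD matrix of trace one if $\bar P=0$.

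The weights $h_s$ lie in $[0,1]$, and each $Z_s$ is symmetric because $g$ and $-g$ have the same law. The random matrices being averaged have norm at most $\Gamma$. By Hoeffding's inequality, within the stated time we can ensure that $\|\hat Z_s-Z_s\|\le\theta/2$ for all $s$ with probability at least $1/2$. Assume this event.

Put $\bar\nu=\nu/R$ and $M=(\bar\nu\bar\nu^\top+(2t/R^2)I)^{\otimes t}$. Then $\|\bar\nu\|^{2t}\ge\beta$, $\|M\|\le2^t$ and $\operatorname{tr}M\le(1+d)^t$. By Section D.1, we have $\mathbb E_i\phi=\bar\nu^{\otimes t}$ and $\mathbb E_i\langle A,\phi\rangle^2\le\langle A,MA\rangle$ for symmetric $A$.

Since $\operatorname{tr}\bar P\le1$ and $\zeta/\Lambda\ge2^{-23t}/m^2$, it suffices to prove $\operatorname{tr}(\bar PM)\ge\zeta/\Lambda$. Suppose that this fails.

*Group $i$ survives the filter.* For every $s$ we have $1-h_s\le(1-h_0)+\Lambda\langle\phi,\bar P\phi\rangle$. Markov's inequality bounds the expectation of the first term by $\zeta$, so $\mathbb E_i(1-h_s)\le2\zeta$. By Cauchy–Schwarz,

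$$\big\|\mathbb E_i[h_s\phi]-\bar\nu^{\otimes t}\big\|\le\sqrt{2^{t+1}\zeta}\le\sqrt\beta/4.\tag{D.2}$$

*Some step removes few outliers.* Let

$$o_s=\varepsilon\,\mathbb E_Q\big[h_{s,+}h_{s,-}\langle\phi_+,P_s\phi_+\rangle\big].$$

The nonnegative quantity $\varepsilon\,\mathbb E_Q[h_{s,+}h_{s,-}]$ starts at most $\varepsilon$ and drops by at least $o_s/\Gamma$ in step $s$. So the average of $o_s$ is at most $\varepsilon/\Lambda\le um/\Lambda$. By Markov's inequality, some step satisfies both

$$o_s\le3um/\Lambda\qquad\text{and}\qquad\operatorname{tr}(P_sM)\le3\zeta/\Lambda.\tag{D.3}$$

Fix this step and drop its index. Write $Z=B+F$ as in (4.1), for the feature map $h\phi$.

*Case 1: $K\ge2k$.* Let $\Pi'$ project onto $\operatorname{range}(\Pi)\cap\ker B$, which has dimension at least $K/2$. Using the symmetry of the two views,

$$\frac K2\cdot\frac\theta2\le\operatorname{tr}(\Pi'Z)=\operatorname{tr}(\Pi'F)\le\varepsilon\,\mathbb E_Q\big[h_+h_-\|\Pi'\phi_+\|^2\big]\le Ko.$$

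Thus $o\ge u\beta/128$, which contradicts (D.3).

*Case 2: $K<2k$.* Let $v=\nu/\|\nu\|$ and $q=(I-\Pi)v^{\otimes t}$. By the definition of $\Pi$, we have $q^\top Zq\le3\theta/2$.

By (D.3), $\|\Pi\bar\nu^{\otimes t}\|^2\le\operatorname{tr}(\Pi M)\le6m\zeta/\Lambda\le\beta/64$. Together with (D.2), this gives

$$\langle q,\mathbb E_i[h\phi]\rangle\ge\sqrt\beta\,(1-\tfrac18-\tfrac14)\ge\sqrt\beta/2.$$

The other groups contribute PSD terms to $B$, so $q^\top Bq\ge u\beta/4=8\theta$.

For the outliers, apply Lemma D.1 with

$$y=\frac{\langle v,x-c\rangle}{\sqrt2},\qquad\xi=\frac{\langle v,g\rangle}{\sqrt2},\qquad b,b'=\Big(\frac R{\sqrt2}\Big)^t\langle\Pi v^{\otimes t},\phi_\pm\rangle.$$

Multiply the inequality by $(2/R^2)^th_+h_-$ and take expectations. Minkowski's inequality and $(2t-1)!!\le t^t$ give $\mathbb E(t+\xi^2)^t\le(3t/2)^t$. Also $\langle\Pi v^{\otimes t},\phi\rangle^2\le\|\Pi\phi\|^2$. Hence

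$$q^\top Fq\ \ge\ -2\varepsilon\Big(\frac{240t}{R^2}\Big)^t-2^{t+1}Ko\ \ge\ -2um\Big(\frac{240t}{R^2}\Big)^t-\frac{12\cdot2^tum^2}{\Lambda}\ \ge\ -2\theta,$$

by the assumption on $R$ and the choice of $\Lambda$. Therefore $q^\top Zq\ge6\theta$, a contradiction. ∎

### D.3 Extracting a direction

**Lemma D.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Given a PSD matrix $P$ of trace one on $(\mathbb R^d)^{\otimes t}$ and independent $z_1,\dots,z_t\sim\mathcal N(\nu,\sigma^2I)$ with $\sigma>0$, one can compute in time $(2d)^{O(t)}$ a random unit vector $v$ with*

$$\mathbb E\langle v,\nu\rangle^2\ge c_0\Big[\operatorname{tr}\big(P(\nu\nu^\top+\sigma^2I)^{\otimes t}\big)\Big]^{1/t}-\sigma^2.$$

*Proof.* We first show that, for every nonzero PSD matrix $A$ and $z\sim\mathcal N(\nu,\sigma^2I)$,

$$\mathbb E\log(z^\top Az)\ge\log\mathbb E[z^\top Az]+\log c_0.\tag{D.4}$$

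A scalar Gaussian $G$ with $\mathbb EG^2=1$ has variance at least $1/2$ or mean of modulus at least $1/\sqrt2$. In both cases its density is at most $1$ on $[-1/4,1/4]$, so $\mathbb E\log G^2$ is at least an absolute constant. Diagonalizing $A$ writes $z^\top Az/\mathbb E[z^\top Az]$ as a convex combination of such squares. Concavity of the logarithm gives (D.4).

Now define

$$N_l=\operatorname{tr}\big(P\,(z_1z_1^\top\otimes\dots\otimes z_lz_l^\top\otimes I^{\otimes(t-l)})\big).$$

Then $N_0=1$, and every $N_l$ is positive almost surely. We can write $N_l/N_{l-1}=z_l^\top A_lz_l$, where $A_l$ is a PSD $d\times d$ matrix of trace one that depends only on $P$ and $z_1,\dots,z_{l-1}$.

Choose $l\in[t]$ uniformly. Let $v$ be a vector from an orthonormal eigenbasis of $A_l$, chosen with probability equal to its eigenvalue. By the AM–GM and Jensen inequalities,

$$\mathbb E\langle v,\nu\rangle^2+\sigma^2=\mathbb E\,\frac1t\sum_lz_l^\top A_lz_l\ \ge\ \mathbb EN_t^{1/t}\ \ge\ \exp\Big(\frac1t\,\mathbb E\log N_t\Big).$$

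Let $Y_l=\mathbb E[N_t\mid z_1,\dots,z_l]$. Given $z_1,\dots,z_{l-1}$, this is a PSD quadratic form in $z_l$ with mean $Y_{l-1}>0$. Applying (D.4) for $l=1,\dots,t$ gives $\mathbb E\log N_t\ge\log\mathbb EN_t+t\log c_0$. Finally, $\mathbb EN_t$ is the trace in the statement. ∎

### D.4 The denoising algorithm

For a sufficiently large absolute constant $C$, set

$$\kappa=\frac{c_0\,m^{-2/t}}{3\cdot2^{22}},\qquad\Delta_j=\frac{2^jCt}{\kappa^2},\qquad n_j=\Big\lceil\frac{40j^2}{\kappa}\Big\rceil,\qquad\sigma_j^2=\frac{\Delta_j}{80j^2n_j}.$$

Let $J\ge0$ be the least integer with $\Delta_J\ge20d$.

**Algorithm 3 (Denoise).** Initialize $c$ to a view of $x^*$ of variance $2$. For $j=J,\dots,1$, repeat the following $n_j$ times, and finally output $c$.

1. Compute $P$ by Lemma D.2 with center $c$ and $R^2=2\Delta_j$.
2. Take unused views $y_1,\dots,y_{t+1}$ of $x^*$, each of variance $\sigma_j^2$.
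3. Compute $v$ by Lemma D.3 from $P$ and $z_l=y_l-c$, $l\in[t]$.
4. Set $c\leftarrow c+\langle v,y_{t+1}-c\rangle v$.

There are $O(m^2\log^3(2d))$ steps in total, which gives the running time. All the views can be generated at the start by Fact 2.1, because for large $C$,

$$\sum_{j\ge1}\frac{(t+1)n_j}{\sigma_j^2}=O\Big(\frac1C\sum_{j\ge1}j^62^{-j}\Big)\le\frac12.$$

This bound also implies $\sigma_j^2\ge2t$. From the definitions, $\sigma_j^2\le\kappa\Delta_j$ and $2\Delta_j\ge2^{17}tm^{1/t}$.

*One step.* Write $\nu=\mu_i-c$ and $D=\|\nu\|^2$. Unused views are independent of the past, so a step of phase $j$ replaces $D$ by

$$D-\langle v,\nu\rangle^2+\sigma_j^2\xi^2,\qquad\xi\sim\mathcal N(0,1).$$

Suppose $D\in[\Delta_j/4,\,2\Delta_j]$. With probability at least $1/2$, the matrix $P$ satisfies the conclusion of Lemma D.2. In that case, Lemma D.3 and $\sigma_j^2\ge2t$ give $\mathbb E\langle v,\nu\rangle^2\ge3\kappa\Delta_j-\sigma_j^2\ge2\kappa\Delta_j$. Conditionally on the past, therefore, $\mathbb E\langle v,\nu\rangle^2\ge\kappa\Delta_j$.

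*One phase.* Suppose phase $j$ starts with $D\le\Delta_j$. Let $\tau$ be the number of steps taken until $D$ first lies outside $[\Delta_j/4,\,2\Delta_j]$, capped at $n_j$. Since $D\ge0$,

$$\kappa\Delta_j\,\mathbb E\tau\le\Delta_j+n_j\sigma_j^2\le2\Delta_j.$$

So $\tau=n_j$ with probability at most $1/(20j^2)$. By Markov's inequality, the sum of the terms $\sigma_j^2\xi^2$ over the phase exceeds $\Delta_j/4$ with probability at most $1/(20j^2)$.

Outside these two events, $D$ never exceeds $5\Delta_j/4$, so it falls below $\Delta_j/4$ at some point. It then ends the phase at most $\Delta_j/2=\Delta_{j-1}$.

*All phases.* Initially $\mathbb ED=2d$, so $D\le\Delta_J$ with probability at least $0.9$. The total failure probability is at most $0.1+\sum_j1/(10j^2)<1/2$. On success, the final error is at most $\sqrt{\Delta_0}=O(\sqrt t\,m^{2/t})$. ∎

## E Proof of Theorem B.2

### E.1 The pruning algorithm

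**Algorithm 4 (Prune).**

1. Scan $\mathcal C$ by increasing level, and within a level by decreasing weight. Accept $(c,u,m)$ unless an already accepted center is within $100\,r(m)$ of $c$, or $2m$ candidates of level $m$ have already been accepted.
2. For each accepted candidate $a=(c_a,u_a,m_a)$, estimate the score $s_a$ defined in (E.4) to accuracy $\gamma w_{\rm low}/8$, using fresh samples. The candidate *passes* if the estimate is at least $(1-\gamma/4)u_a$.
3. If all accepted candidates pass, output their centers. Otherwise delete one failing candidate from $\mathcal C$ and start again from step 1.

In this section, the indices $a,b$ range over accepted candidates, and $m_a$ is the level of $a$. Put $\delta_a=m_a^{-3}$ and $D_{ab}=\|c_a-c_b\|$. Step 1 ensures that

$$\sum_a\delta_a\le\frac{\gamma^2}{96},\qquad D_{ab}>100\max\{r(m_a),r(m_b)\}\quad(a\ne b).\tag{E.1}$$

In particular, $D_{ab}^2\ge5000\log(m_am_b)$. Define the cells

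$$S_a=\{y:\langle y-c_a,\,c_b-c_a\rangle\le D_{ab}^2/4\ \text{ for all }b\ne a\}.$$

The cells $S_a$ and $S_b$ are separated by a gap of $D_{ab}/2$ in the direction of $c_b-c_a$. Split each sample into four views $y_1,\dots,y_4$ of variance $4$. By Fact 2.1(2), for **every** point $x$, including outliers, and all $a\ne b$,

$$\Pr[y_1\in S_a,\ y_2\in S_b\mid x]\le e^{-D_{ab}^2/64}\le(\delta_a\delta_b)^3.\tag{E.2}$$

Define a feature vector indexed by ordered pairs of accepted candidates:

$$\psi_{ab}(y,y')=\mathbf 1\{y\in S_a,\ y'\in S_b\}\cdot\begin{cases}1,&a=b,\\(\delta_a\delta_b)^{-1},&a\ne b.\end{cases}$$

The cells are disjoint, so (E.1) and (E.2) give

$$\mathbb E\big[\|\psi(y_1,y_2)\|^2\mid x\big]\le1+\sum_{a\ne b}\delta_a\delta_b\le2\qquad\text{for every }x.\tag{E.3}$$

Let $Z=\mathbb E_{\mathcal X}[\psi(y_1,y_2)\psi(y_3,y_4)^\top]$, and let $e_a$ be the basis vector of the coordinate $(a,a)$. The score of $a$ is

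$$s_a=\min_{\|z\|\le\delta_a}(e_a-z)^\top Z(e_a-z).\tag{E.4}$$

The entries of $\psi$ are at most $m_{\max}^6$, so $Z$ can be estimated from polynomially many samples. Minimizing a quadratic function over a ball is equivalent to a semidefinite program [19, Appendix B]. There are at most $|\mathcal C|+1$ rounds. Thus, in the stated time, all estimates in step 2 are accurate with probability at least $1-w_{\rm low}/200$. We assume this event, which does not depend on the representation of $\mathcal X$.

### E.2 Analysis of the test

Fix any representation. As in (4.1), $Z=B+F$ with $B=\sum_jw_jp_jp_j^\top$ and $p_j=\mathbb E_j\psi$. By (E.3), $\|p_j\|\le\sqrt2$ and $\|F\|\le2\varepsilon$.

Let $f_a=e_a^\top Fe_a$. This is the mass of outliers whose four views all lie in $S_a$. Hence $f_a\ge0$ and $\sum_af_a\le\varepsilon$. Moreover,

$$\big|(e_a-z)^\top F(e_a-z)-f_a\big|\le6\varepsilon\delta_a\qquad\text{whenever }\|z\|\le\delta_a.\tag{E.5}$$

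**Lemma E.1.** *An accepted candidate that is good for some group passes.*

*Proof.* Let $a$ be good for $i$. By (E.1), $\|\mu_i-c_a\|\le D_{ab}/100$ for all $b\ne a$. A view $y\sim\mathcal N(\mu_i,4I)$ violates the $b$-th constraint of $S_a$ with probability at most $\exp(-(0.24D_{ab})^2/8)\le\delta_a\delta_b$. So $y\in S_a$ with probability at least $1-\delta_a$, and $\langle e_a,p_i\rangle\ge1-2\delta_a$.

It follows that $\langle e_a-z,p_i\rangle\ge1-4\delta_a$ whenever $\|z\|\le\delta_a$. Using (E.5), $\varepsilon\le u_am_a$ and $m_a\ge16/\gamma$, we get

$$s_a\ge u_a(1-8\delta_a)-6\varepsilon\delta_a\ge u_a(1-14/m_a^2)\ge(1-\gamma/8)u_a.$$

The estimate of $s_a$ is therefore at least $(1-\gamma/4)u_a$. ∎

**Lemma E.2.** *For every $u>0$, at most $k+(1+\gamma)\varepsilon/u$ accepted candidates of weight at least $u$ pass.*

*Proof.* Let $\Pi$ project onto the span of $p_1,\dots,p_k$. Call $a$ *exceptional* if $\|\Pi e_a\|>\delta_a$.

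We claim that at most $k$ candidates are exceptional. For each exceptional $a$, write

$$q^a:=\frac{\Pi e_a}{\|\Pi e_a\|}=\sum_j\alpha_{aj}p_j.$$

The $(a,a)$ coordinate of $q^a$ equals $\|\Pi e_a\|>\delta_a$, and all its coordinates have modulus at most $1$. Let $\pi_{jb}$ be the probability that a view from group $j$ lies in $S_b$. Define a square matrix, indexed by the exceptional candidates, by

$$T_{ab}=\sum_{j=1}^k(\alpha_{aj}\pi_{ja})\,\pi_{jb}.$$

Its rank is at most $k$. The views of a Gaussian sample are independent, so the definition of $\psi$ gives

$$T_{aa}=q^a_{aa}>\delta_a,\qquad|T_{ab}|=\delta_a\delta_b\,|q^a_{ab}|\le\delta_a\delta_b\quad(b\ne a).$$

Since $\sum_b\delta_b<1$, the matrix $T$ is strictly diagonally dominant, and hence invertible. This proves the claim.

If $a$ is not exceptional, then $z=\Pi e_a$ is feasible in (E.4), and $B(e_a-z)=0$. By (E.5), $s_a\le f_a+6\varepsilon\delta_a$. By (E.1), the scores of the non-exceptional candidates that pass therefore sum to at most $(1+\gamma/8)\varepsilon$.

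A passing candidate has $s_a\ge(1-3\gamma/8)u_a$. Since $(1+\gamma/8)/(1-3\gamma/8)\le1+\gamma$, at most $(1+\gamma)\varepsilon/u$ non-exceptional candidates of weight at least $u$ pass. ∎

### E.3 Conclusion

In the final round all accepted candidates pass. Lemma E.2 with $u=w_{\rm low}$ gives the list size.

Let $(c,u,m)$ be good for $i$. By Lemma E.1 it is never deleted. Suppose that, in the final round, $2m$ candidates of level $m$ were accepted before it. They would all have weight at least $u$ and pass. This contradicts Lemma E.2, because $k+(1+\gamma)\varepsilon/u\le2m-k<2m$.

Hence $c$ is accepted, or it lies within $100\,r(m)$ of an accepted center. In both cases the output contains a point within $101\,r(m)$ of $\mu_i$. ∎

## F Proof of Proposition 3.3

Let $a=1/25$ and $U=[-a,a]^n$. Write $\mathcal N_\theta$ for both $\mathcal N(\theta,I_n)$ and its density. In each part we construct a single distribution $\mathcal X$ that, for every $\mu\in U$, has an admissible representation containing $w\mathcal N_\mu$. Any further coordinates are independent standard Gaussians.

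This is enough. Draw $\mu$ uniformly from $U$. The output list is independent of $\mu$, and a ball of radius $c\sqrt n$ covers at most a fraction $(c\sqrt{2\pi e}/(2a))^n$ of $U$. If the list has at most $2^{4An}$ points and $c$ is small enough in terms of $A$, it misses $\mu$ by $c\sqrt n$ with probability at least $1/2$.

### F.1 Part (a)

We find an integer $n$ with $\frac14\log_2m\le n\le\log_2m$, points $\theta_1,\dots,\theta_N$ with $N\le k/4$, and a function $G\ge0$ with $\int G\le\varepsilon/w$, such that every $\mu\in U$ satisfies, pointwise,

$$\mathcal N_\mu\le G+\sum_{j=1}^N\alpha_j\mathcal N_{\theta_j}\qquad\text{for some }\alpha_j\in[-1,1]\text{ with }\sum_j\alpha_j\in\{0,1\}.\tag{F.1}$$

*Case $\varepsilon/w\ge k$.* Take $n=\lfloor\log_2(\varepsilon/w)\rfloor$, $N=0$ and $G=\sup_{\mu\in U}\mathcal N_\mu$. Then $\int G=(1+2a/\sqrt{2\pi})^n\le2^n\le\varepsilon/w$.

*Case $\varepsilon/w<k$.* Take $n=\lfloor\log_4(k/4)\rfloor$. The polynomials of degree at most $n$ in $n$ variables form a space of dimension $N=\binom{2n}n\le4^n\le k/4$. Choose $\theta_1,\dots,\theta_N\in U$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, each $\mu\in U$ has coefficients $|\alpha_j|\le1$ with $p(\mu)=\sum_j\alpha_jp(\theta_j)$ for all such polynomials $p$. In particular, $\sum_j\alpha_j=1$.

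We have $\mathcal N_\theta(x)=\mathcal N_0(x)\exp(\langle x,\theta\rangle-\|\theta\|^2/2)$. For $\theta\in U$ and complex $z$ with $|z|=1/a$,

$$\big|\exp(z\langle x,\theta\rangle-z^2\|\theta\|^2/2)\big|\le e^{\|x\|_1+n/2}.$$

By Cauchy's estimate, the exponential factor differs on $U$ from its degree-$n$ Taylor polynomial in $\theta$ by at most $2a^{n+1}e^{\|x\|_1+n/2}$. So (F.1) holds with

$$G(x)=2(N+1)\,a^{n+1}e^{\|x\|_1+n/2}\,\mathcal N_0(x).$$

A standard Gaussian $g$ satisfies $\mathbb Ee^{|g|}\le2\sqrt e$. Hence $\int G\le4a(8ea)^n\le1\le\varepsilon/w$.

*The instance.* In both cases, let

$$\mathcal X=2w\sum_j\mathcal N_{\theta_j}+wG+\Big(1-2wN-w\!\int\!G\Big)\mathcal N_0.$$

Given $\mu\in U$, take the groups $w\mathcal N_\mu$ and $w(2-\alpha_j)\mathcal N_{\theta_j}$ for $j\in[N]$. All of them have weight at least $w$. By (F.1), the function

$$w\Big(G+\sum_j\alpha_j\mathcal N_{\theta_j}-\mathcal N_\mu\Big)$$

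is nonnegative and has mass at most $\varepsilon$. Add a multiple of $\mathcal N_0$ to bring its mass to exactly $\varepsilon$, and call the result $\varepsilon Q$.

What remains of $\mathcal X$ is a multiple of $\mathcal N_0$ with weight at least $1-\varepsilon-w-2wN\ge1-\varepsilon-kw\ge kw$. Split it into $k-N-1$ groups of equal weight. This is a representation with the required parameters.

### F.2 Part (b)

Take $n=\lfloor\log_2(1/w)\rfloor$, $G=\sup_{\mu\in U}\mathcal N_\mu$ and $\mathcal X=G/\int G$. Since $\int G\le2^n\le1/w$, we have $\mathcal X\ge w\mathcal N_\mu$ for all $\mu\in U$.

The coordinates of $\mathcal X$ are independent, symmetric and $O(1)$-sub-Gaussian, so $\mathcal X$ is $O(1)$-sub-Gaussian in every direction. The distribution $D=(\mathcal X-w\mathcal N_\mu)/(1-w)$ has density at most twice that of $\mathcal X$. It is therefore $O(1)$-sub-Gaussian as well. ∎

## References

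[1] D. Dmitriev, R.-D. Buhai, S. Tiegel, A. Wolters, G. Novikov, A. Sanyal, D. Steurer, F. Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792, 2024.

[2] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.

[3] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.

[4] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[5] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.

[6] O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.

[7] Z. Chen, S. Compton, D. Kane, J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

[8] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

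[9] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

[10] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[11] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.

[12] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.

[13] I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251, 2025.

[14] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

[15] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

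[16] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT 2012.

[17] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.

[18] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014.

[19] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
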